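# Return Augmentation without an Oracle: Minimax Rates for Off-Dynamics Return-Conditioned Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider return-conditioned supervised learning (RCSL) from $N^T$ target trajectories and $N^S$ source trajectories of length $H$, where the two domains have different dynamics. Wang et al. (2026) relabel the source returns with an oracle and prove a suboptimality bound that decays as $(N^S+N^T)^{-1/4}$. We replace the oracle by a class $\Psi$ of candidate relabeling maps and weaken the other assumptions. We then determine the minimax suboptimality up to absolute constants, including its dependence on both approximation errors and on the transition noise. For a deterministic target and well-specified classes with $|\Psi|\le|\Pi|$, the rate is
$$\frac H\alpha\left(\frac{\log|\Pi|}{N^T+N^S/(\gamma H)}+\frac{\log|\Psi|}{N^T}\right),$$
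truncated at $H$. Here $\Pi$ is the policy class, $\alpha$ the return coverage and $\gamma$ the domain overlap. Thus the target data need only pay for choosing the relabeling. However, even a perfectly relabeled source trajectory is worth only $1/(\gamma H)$ of a target trajectory. When states must be full histories, the characterization holds up to a factor $\log H$.

## 1 Introduction

In offline off-dynamics reinforcement learning (RL), a small dataset from the target environment is supplemented by a large one from a source environment with other dynamics. RCSL methods such as the Decision Transformer (Chen et al., 2021) predict actions from states and returns. A shift in dynamics therefore corrupts their inputs, because a return observed in the source may misrepresent what the same action earns in the target.

The REAG method of Wang et al. (2026) corrects this by relabeling the source returns. Their main result, Theorem 4.5, assumes an oracle that maps the source return law to the target return law at every state-action pair. With $N=N^S+N^T$ and $\kappa=N/(N^T+N^S/\gamma)$, it bounds the suboptimality by
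$$O\left(\frac{C_f\,\kappa H^2}{\alpha}\Big(\sqrt c\,\Big(\frac{\log(|\Pi|/\delta)}{N}\Big)^{1/4}+\sqrt{\epsilon_{\rm approx}}\Big)+\frac{\epsilon H^2}{\alpha}\right).\tag{1}$$
Here $C_f$ bounds an occupancy ratio, $c$ bounds the range of the log-likelihoods, and $\epsilon$ is the transition noise.

The oracle is built from the target return distributions, which are exactly what scarce target data fail to reveal. So (1) omits the cost of learning how to transfer. It also has no accompanying lower bound, so it does not determine what source data are worth. We address both points.

- **A guarantee without the oracle.** Our learner receives a class $\Psi$ of relabeling maps, none of which needs to be exact. Choosing among them adds a term proportional to $\log|\Psi|/N^T$ (Theorem 4.5).
- **A stronger bound under weaker assumptions.** The oracle setting is the case $|\Psi|=1$. There we improve $N^{-1/4}$ to $N^{-1}$ and $\sqrt{\epsilon_{\rm approx}}$ to $\epsilon_{\rm approx}$. We also remove $C_f$ and $c$, and require return coverage only at initial states.
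- **Matching lower bounds.** Under our assumptions, no algorithm can improve any term of the resulting rate (Theorem 4.8). In particular, a dynamics shift can cost a factor $H$ in sample size even when the two domains have identical occupancies and return laws. A factor $H/\log H$ remains when states are full histories (Theorem 4.9).

The results are statistical. Our estimator solves a min–max problem in place of log-loss minimization, and we make no claim of computational efficiency.

## 2 Related Work

Reward augmentation for off-dynamics RL is due to Eysenbach et al. (2021) and Liu et al. (2022). Wang et al. (2026) adapted it to returns, and theirs is the work closest to ours. Qu et al. (2024) and Wu et al. (2026) study shifted source data in tabular problems where the learner can interact with the target.

The analysis behind (1) comes from Brandfonbrener et al. (2022), who obtained the $N^{-1/4}$ rate in a single domain and asked whether it is tight. The same rate appears in Liu et al. (2025). Our conditioned trajectory measure is a Doob transform, a form of the telescoping argument of Brandfonbrener et al. Our lower bound for transition noise elaborates their examples of lucky actions.

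Several of our tools come from density estimation and imitation learning. Foster, Block and Misra (2024) analyze behavior cloning through the Hellinger distance between trajectory laws. We use the $\rho$-estimator of Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018), which Rohatgi et al. (2025) applied to misspecified imitation. These trajectory-level arguments do not apply to relabeled source data, whose labels are correct only one step at a time. Our simpler lower bounds use the unseen-state argument of Rajaraman et al. (2020).

In supervised transfer, Du et al. (2017) and Reeve et al. (2021) relate the domains through a transformation, and Hanneke and Kpotufe (2019) use target data to choose among sources. Our selection step follows the same principle.

## 3 Preliminary

**Sequential Decision-Making.** The two environments share a state space, an action space, a horizon $H$ and an initial distribution $\nu$. Their kernels are $P^S(r,s'|s,a)$ and $P^T(r,s'|s,a)$, with rewards in $[0,1]$. Each state determines its time step. States may be full histories, as in Wang et al. (2026), but need not be. We use the notation of countable spaces. For policies with densities against a common measure, sums become integrals.

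The return-to-go is $g_t=\sum_{h\ge t}r_h$. We write $J^T$ for the expected target return and $\pi^\star$ for an optimal target policy. For finite measures, let $\mathsf h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$.

**Offline Off-Dynamics RL.** The datasets $\mathcal D^S$ and $\mathcal D^T$ consist of $N^S$ and $N^T$ independent trajectories of one unknown behavior policy $\beta$. The occupancies are $d^S(s)=\frac1H\sum_tP^S_\beta(s_t=s)$, and likewise $d^T$.

**Return Conditioning.** Fix a known conditioning function $f$. A model $\pi(a|s,g)$ is deployed as $\pi_f(a|s)=\pi(a|s,f(s))$. Let $q(s,a)$ be the probability that the return-to-go equals $f(s)$ when the target process starts at $(s,a)$ and then follows $\beta$. Define
$$v(s)=\sum_a\beta(a|s)q(s,a),\qquad \pi^\circ(a|s)=\frac{\beta(a|s)q(s,a)}{v(s)},$$
with $\pi^\circ=\beta$ where $v=0$. This is the infinite-data RCSL policy of the target.

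## 4 Return Augmentation with an Unknown Transformation

### 4.1 Relabeling Maps

A *relabeling map* $\psi(s,a,g,u)$ replaces a source return $g$, possibly using an independent uniform seed $u\in[0,1]$. Define
$$q_\psi(s,a)=P^S_\beta\big(\psi(s,a,g_t,u)=f(s)\,\big|\,s_t=s,a_t=a\big),$$
$$\operatorname{err}(\psi)=\mathbb E_{s\sim d^S,\,a\sim\beta}\Big(\sqrt{q_\psi(s,a)}-\sqrt{q(s,a)}\Big)^2 .$$
The oracle of Wang et al. matches the entire return law, so its error is zero. We only need to approximate the probability of the single value $f(s)$. The *null map* $\psi_0=f(s)-1$ never outputs this value, and serves to discard the source data.

### 4.2 Training and Selection

Define
$$\phi(x,y)=\frac{\sqrt x-\sqrt y}{\sqrt x+\sqrt y},\quad\phi(0,0)=0,\qquad W^\pi(\tau)=\prod_{t=1}^H\pi_f(a_t|s_t).$$
A target trajectory compares two models as a whole:
$$X_\tau(\pi',\pi)=\mathbf 1\{g_1=f(s_1)\}\,\phi\big(W^{\pi'}(\tau),W^\pi(\tau)\big).$$
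A source trajectory compares them step by step, with seeds $u_t$ drawn once:
$$Y^\psi_\tau(\pi',\pi)=\frac1H\sum_{t=1}^H\mathbf 1\{\psi(s_t,a_t,g_t,u_t)=f(s_t)\}\,\phi\big(\pi'_f(a_t|s_t),\pi_f(a_t|s_t)\big).$$
Split $\mathcal D^T$ into $\mathcal D_1$ and $\mathcal D_2$, of sizes $\lceil N^T/2\rceil$ and $\lfloor N^T/2\rfloor$. For each $\psi\in\Psi$, train
$$\hat\pi^\psi=\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}\Big[\sum_{\tau\in\mathcal D_1}X_\tau(\pi',\pi)+\sum_{\tau\in\mathcal D^S}Y^\psi_\tau(\pi',\pi)\Big].\tag{2}$$
Let $\mathcal C=\{\hat\pi^\psi:\psi\in\Psi\}$, so that $|\mathcal C|\le\min\{|\Pi|,|\Psi|\}$. Output
$$\hat\pi=\arg\min_{\pi\in\mathcal C}\max_{\pi'\in\mathcal C}\sum_{\tau\in\mathcal D_2}X_\tau(\pi',\pi).\tag{3}$$
Ties are broken by a fixed order on $\Pi$. The procedure uses none of the constants in the assumptions below.

### 4.3 Sample Complexity

Measure the error of a model by
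$$\ell^T(\pi)=\mathbb E_{s\sim d^T}\big[v(s)\,\mathsf h^2(\pi^\circ(\cdot|s),\pi_f(\cdot|s))\big].$$
Define $\ell^S$ in the same way with $d^S$, and let $\ell=(N^T\ell^T+N^S\ell^S)/N$.

**Assumption 4.1.**
1. (Near determinism) Every $(s,a)$ has a *nominal* outcome $(r,s')$ of target probability at least $1-\epsilon$.
2. (Consistency) $f(s)=r+f(s')$ along every target transition before step $H$.
3. (Choice of $f$) $\mathbb E_\nu f(s_1)\ge J^T(\pi^\star)-\epsilon H^2$.

Item 3 makes explicit the choice of $f$ behind (1). It holds when $f(s_1)$ is the return of a deterministic optimal policy along the nominal outcomes.

**Assumption 4.2.**
1. (Initial return coverage) $v(s_1)\ge\alpha$ for every initial state.
2. (Domain overlap) $d^T\le\gamma d^S$.

**Assumption 4.3.**
1. $\Pi$ is finite, and $\ell(\bar\pi)\le\epsilon_\Pi$ for some $\bar\pi\in\Pi$.
2. $\operatorname{err}(\bar\psi)\le\epsilon_\Psi$ for some $\bar\psi\in\Psi$.

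Throughout, $\delta\in(0,1/2]$, hidden constants are absolute, and
$$N_{\rm eff}=N^T+\frac{N^S}{\gamma H},\qquad \kappa=\frac{N}{N^T+N^S/\gamma}.$$
We begin with the target-only baseline.

**Proposition 4.4.** *Under Assumptions 4.1, 4.2 and 4.3(1), with probability at least $1-\delta$,*
$$J^T(\pi^\star)-J^T(\hat\pi^{\psi_0}_f)\le O\Big(\frac H\alpha\Big[\frac{\log(|\Pi|/\delta)}{N^T}+\kappa H\epsilon_\Pi+\epsilon H\Big]\Big).$$

With source data, the complexity of $\Pi$ is divided by $N_{\rm eff}$ instead.

**Theorem 4.5.** *Let Assumptions 4.1–4.3 hold, and let $N^T\ge2$ unless $|\Psi|=1$. With probability at least $1-\delta$,*
$$J^T(\pi^\star)-J^T(\hat\pi_f)\le O\Big(\frac H\alpha\Big[\frac{\log(|\Pi|/\delta)}{N_{\rm eff}}+\gamma H\epsilon_\Psi+\mathbf 1\{|\mathcal C|>1\}\frac{\log(|\mathcal C|/\delta)}{N^T}+\kappa H\epsilon_\Pi+\epsilon H\Big]\Big).$$
*If $\psi_0\in\Psi$, the sum of the first two terms in brackets may be replaced by its minimum with $\log(|\Pi|/\delta)/N^T$.*

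**Remark 4.6 (Comparison with (1)).** Let $\Psi$ consist of the oracle alone, so that $\epsilon_\Psi=0$ and $|\mathcal C|=1$. The quantity $\epsilon_{\rm approx}$ bounds a KL divergence averaged over the mixed occupancy and over all target returns. Keeping only the return $f(s)$ and using $\mathsf h^2\le{\rm KL}$ shows that we may take $\epsilon_\Pi=\epsilon_{\rm approx}$. Since $1/N_{\rm eff}\le\kappa H/N$, Theorem 4.5 gives
$$O\Big(\frac{\kappa H^2}{\alpha}\Big(\frac{\log(|\Pi|/\delta)}N+\epsilon_{\rm approx}\Big)+\frac{\epsilon H^2}\alpha\Big).$$
Bound (1) also assumes $v(s)\ge\alpha$ at *all* states, which is restrictive. It forces $f(s_H)\le1$, and consistency then gives $f(s_1)-g_1=f(s_H)-r_H\le1$ under every policy. Assumption 4.2 allows mistakes that cost order $H$.

Only the number of distinct candidates matters, so $\Psi$ may be infinite. The next corollary covers the mean–variance relabeling of Wang et al. when its slope and intercept are linear in known features.

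**Corollary 4.7.** *If $\Psi=\{\langle w,\chi(s,a,g)\rangle:w\in\mathbb R^k\}$ for a fixed feature map $\chi$, then Theorem 4.5 holds with $\log|\mathcal C|\le k\log(HN^S+1)$.*

### 4.4 Minimax Optimality

Fix the numerical parameters, and consider all instances that satisfy Assumptions 4.1–4.3 with $|\Pi|\le K$ and $|\Psi|\le M$. A learner receives the data, $f$, $\Pi$, $\Psi$ and the parameters, and may output any history-dependent policy. Let $\mathfrak R$ be the minimax expected suboptimality.

**Theorem 4.8.** *Let $H\ge8$, $\alpha\le1/2$, $\gamma\ge1$, $K\ge2$, $M\ge1$ and $N^T\ge2$. Up to absolute constants,*
$$\mathfrak R\asymp\min\left\{H,\ \frac H\alpha\left[\frac{\log K}{N_{\rm eff}}+\min\Big\{\frac{\log M}{N^T}+\gamma H\epsilon_\Psi,\ \frac{\log K}{N^T}\Big\}+\kappa H\epsilon_\Pi+\epsilon H\right]\right\}.\tag{4}$$

When states are full histories, domain overlap is a much stronger condition: every target trajectory must be at least $1/\gamma$ times as likely in the source. Almost all of the horizon penalty survives.

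**Theorem 4.9.** *Suppose in addition that $\gamma\ge2$ and $K\ge3$, and restrict to instances whose states are full histories. The lower bound in (4) holds with $N_{\rm eff}$ replaced by $N^T+N^S\log H/(\gamma H)$.*

**Remark 4.10.** For constant $\gamma$, bound (1) suggests that relabeled source trajectories are as useful as target trajectories. At the optimal rate they are less useful by a factor $H$. The instances in Appendix B.1 show this with $d^S=d^T$ and with the identity as an exact oracle. Our lower bounds concern Assumptions 4.1–4.3, and not the narrower class with coverage at all states.

## 5 Conclusion and Future Work

Return augmentation works without an oracle, at a target sample cost logarithmic in the number of candidate maps. Equation (4) gives the optimal rate. Two questions remain open: closing the $\log H$ gap for history states, and attaining (4) efficiently for structured policy classes.

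## A Proof of Theorem 4.5

Let $E=\{g_1=f(s_1)\}$. Let the terminal state $s_{H+1}$ record whether $r_H=f(s_H)$, and let $v(s_{H+1})$ be the indicator of that event. By consistency, $q(s,a)=\sum_{r,s'}P^T(r,s'|s,a)v(s')$ at every step. Hence
$$\tilde P(r,s'|s,a)=P^T(r,s'|s,a)\,v(s')/q(s,a)$$
is a probability kernel, where we set $\tilde P=P^T$ if $q(s,a)=0$. Define
$$Q^\pi(\tau)=\nu(s_1)v(s_1)\,W^\pi(\tau)\prod_t\tilde P(r_t,s_{t+1}|s_t,a_t),$$
and let $Q$ be the same measure with $\pi^\circ$ in place of $\pi_f$. All these measures have total mass $P^T_\beta(E)$.

For $\tau\in E$ with $P^T_\beta(\tau)>0$, the product telescopes to $Q(\tau)=P^T_\beta(\tau)$. These trajectories exhaust the mass of $Q$, so
$$Q=P^T_\beta(\,\cdot\cap E),\qquad \sum_tQ(s_t=s)=Hd^T(s)v(s).\tag{5}$$
Write $D(\pi)=\mathsf h^2(Q,Q^\pi)$.

**Lemma A.1.** $J^T(\pi^\star)-J^T(\pi_f)\le\frac H\alpha\big(2D(\pi)+4\epsilon H\big)$.

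*Proof.* Let $G$ be the set of trajectories in $E$ whose outcomes are all nominal. For $\tau\in G$, since $\tilde P\le1$,
$$P^T_{\pi_f}(\tau|s_1)\ge(1-\epsilon)^HW^\pi(\tau)\ge(1-\epsilon)^HQ^\pi(\tau|s_1).$$
Thus $P^T_{\pi_f}(G^c|s_1)\le\epsilon H+Q^\pi(G^c|s_1)$. Averaging over $\nu$ and using $v(s_1)\ge\alpha$ gives
$$P^T_{\pi_f}(G^c)\le\epsilon H+Q^\pi(G^c)/\alpha.$$
Pointwise, $Q^\pi\le2Q+2(\sqrt Q-\sqrt{Q^\pi})^2$. By (5) and a union bound, $Q(G^c)\le\epsilon H$. So $Q^\pi(G^c)\le2\epsilon H+2D(\pi)$.

Finally, $f(s_1)-g_1$ vanishes on $G$. It is always at most $H$, because coverage implies $f(s_1)\le H$. Assumption 4.1(3) completes the proof. ∎

The next lemma is the approximate subadditivity of the squared Hellinger distance (Jayram, 2009; Foster, Han, Qian and Rakhlin, 2024). We include a proof.

**Lemma A.2.** $D(\pi)\le10H\ell^T(\pi)$.

*Proof.* Let $\sigma$ be the first $t$ with $\prod_{i\le t}\pi_f(a_i|s_i)>4\prod_{i\le t}\pi^\circ(a_i|s_i)$, or $\infty$ if there is none. Define $Q'$ like $Q^\pi$, but with actions drawn from $\pi_f$ through step $\sigma$ and from $\pi^\circ$ afterwards.

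Track the affinity $\sum\sqrt{QQ'}$ of the prefix marginals. Appending a transition leaves it unchanged. Appending $a_t$ to a prefix $x$ ending in $s_t$ also leaves it unchanged if $\sigma<t$. Otherwise it lowers the affinity by
$$\tfrac12\sqrt{Q(x)Q'(x)}\;\mathsf h^2(\pi^\circ(\cdot|s_t),\pi_f(\cdot|s_t)),$$
and in that case $Q'(x)\le4Q(x)$. The total decrease is $\frac12\mathsf h^2(Q,Q')$, so (5) gives $\mathsf h^2(Q,Q')\le2H\ell^T(\pi)$.

The measures $Q'$ and $Q^\pi$ agree on $\{\sigma=\infty\}$, and so give equal mass to $\{\sigma\le H\}$. On the latter event $Q'\ge4Q$ pointwise, which implies $Q+Q'\le5(\sqrt{Q'}-\sqrt Q)^2$. Therefore
$$D(\pi)\le\sum_{\sigma=\infty}(\sqrt Q-\sqrt{Q'})^2+(Q+Q')(\sigma\le H)\le5\,\mathsf h^2(Q,Q').\qquad∎$$

The following two lemmas are versions of the $\rho$-estimation argument of Baraud and Birgé (2018) for unnormalized measures.

**Lemma A.3.** *Let $\mu,p,p'$ be finite measures, with $p$ and $p'$ of equal mass. Let $\varphi$ satisfy $|\varphi|\le1$ and $(\sqrt p+\sqrt{p'})\varphi=\sqrt{p'}-\sqrt p$. Then*
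$$\sum\mu\varphi\le\tfrac54\mathsf h^2(\mu,p)-\tfrac18\mathsf h^2(\mu,p'),\qquad\sum\mu\varphi^2\le2\mathsf h^2(\mu,p)+2\mathsf h^2(\mu,p').$$

*Proof.* Put $u=\sqrt\mu$, $a=\sqrt p$, $b=\sqrt{p'}$ and $w=(a+b)/2$. Let $x=\|u-a\|_2$ and $y=\|u-b\|_2$. Then $2w\varphi=b-a$ and $\|u-w\|_2\le(x+y)/2$. Equality of masses gives $\sum w^2\varphi=0$ and $\sum u(b-a)=(x^2-y^2)/2$. Expanding $u^2=(u-w)^2+2uw-w^2$ yields
$$\sum u^2\varphi\le\frac{(x+y)^2}4+\frac{x^2-y^2}2\le\frac54x^2-\frac18y^2,$$
where we used $xy\le x^2+y^2/4$. Also $\|u\varphi\|_2\le\|u-w\|_2+\|b-a\|_2/2\le x+y$. ∎

**Lemma A.4.** *Let $\mathcal F$ be finite. Let $Z_k:\mathcal F^2\to[-1,1]$ be independent antisymmetric random functions, and let $D_k:\mathcal F\to[0,\infty)$ satisfy*
$$\mathbb EZ_k(\pi',\pi)\le\tfrac54D_k(\pi)-\tfrac18D_k(\pi'),\qquad\mathbb EZ_k(\pi',\pi)^2\le2D_k(\pi)+2D_k(\pi').\tag{6}$$
*Put $T=\sum_kZ_k$ and $\Lambda=\sum_kD_k$, and let $\tilde\pi$ minimize $\max_{\pi'}T(\pi',\cdot)$. For each fixed $\pi\in\mathcal F$, with probability at least $1-\delta$,*
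$$\Lambda(\tilde\pi)\le42\Lambda(\pi)+1024\log(|\mathcal F|/\delta).$$

*Proof.* Use $\mathbb Ee^{\lambda Z}\le\exp(\lambda\mathbb EZ+\lambda^2\mathbb EZ^2)$ with $\lambda=1/32$, and let $\iota=\log(|\mathcal F|/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $\pi'$ satisfies
$$T(\pi',\pi)\le\tfrac{21}{16}\Lambda(\pi)-\tfrac1{16}\Lambda(\pi')+32\iota.$$
On this event, antisymmetry and the definition of $\tilde\pi$ give
$$\tfrac1{16}\Lambda(\tilde\pi)-\tfrac{21}{16}\Lambda(\pi)-32\iota\le T(\pi,\tilde\pi)\le\max_{\pi'}T(\pi',\pi)\le\tfrac{21}{16}\Lambda(\pi)+32\iota.\qquad∎$$

*Proof of Proposition 4.4.* Apply Lemma A.3 to $(Q,Q^\pi,Q^{\pi'})$ with $\varphi=\phi(W^{\pi'},W^\pi)$. It shows that $X_\tau$ satisfies (6) with $D_k=D$. Overlap gives $\ell^T\le\gamma\ell^S$, and hence $\ell^T\le\kappa\ell$. Since $Y^{\psi_0}_\tau=0$, Lemmas A.4 and A.2 give, with probability at least $1-\delta$,
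$$D(\hat\pi^{\psi_0})\le420\kappa H\epsilon_\Pi+2048\log(|\Pi|/\delta)/N^T.\tag{7}$$
Now apply Lemma A.1. ∎

*Proof of Theorem 4.5.* We treat the source terms, then training, then selection.

**Source terms.** Define measures on state-action pairs by
$$\mu=d^S\beta\,q_{\bar\psi},\qquad p^\circ=d^S\beta\,q,\qquad p^\pi=d^Sv\,\pi_f,$$
and put $D_S(\pi)=\mathsf h^2(\mu,p^\pi)$. All $p^\pi$ have the same mass. With $\varphi=\phi(\pi'_f,\pi_f)$, linearity and Jensen's inequality over $t$ give
$$\mathbb EY^{\bar\psi}_\tau(\pi',\pi)=\sum\mu\varphi,\qquad\mathbb EY^{\bar\psi}_\tau(\pi',\pi)^2\le\sum\mu\varphi^2.$$
This holds under any dependence among the labels of a trajectory. By Lemma A.3, $Y^{\bar\psi}_\tau$ satisfies (6) with $D_k=D_S$.

We have $\mathsf h^2(\mu,p^\circ)\le\epsilon_\Psi$ and $\mathsf h^2(p^\circ,p^\pi)=\ell^S(\pi)$. The triangle inequality, Lemma A.2 and overlap then give
$$D_S(\pi)\le2\ell^S(\pi)+2\epsilon_\Psi,\qquad D(\pi)\le10\gamma H\ell^S(\pi)\le20\gamma H\big(D_S(\pi)+\epsilon_\Psi\big).\tag{8}$$

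**Training.** Apply Lemma A.4 to (2), with $\Lambda=|\mathcal D_1|D+N^SD_S$ and comparator $\bar\pi$. By (8) and Lemma A.2, with probability at least $1-\delta/3$,
$$\begin{aligned}\frac{N_{\rm eff}}{20}D(\hat\pi^{\bar\psi})&\le\Lambda(\hat\pi^{\bar\psi})+N^S\epsilon_\Psi\\&\le420HN^T\ell^T(\bar\pi)+84N^S\ell^S(\bar\pi)+85N^S\epsilon_\Psi+1024\log(3|\Pi|/\delta).\end{aligned}$$
Here $\ell^T(\bar\pi)\le\kappa\epsilon_\Pi$ and $N^S\ell^S(\bar\pi)\le N\epsilon_\Pi$. Moreover $N^T\le N_{\rm eff}$, $N\le\kappa HN_{\rm eff}$ and $N^S\le\gamma HN_{\rm eff}$. Hence
$$D(\hat\pi^{\bar\psi})=O\Big(\frac{\log(|\Pi|/\delta)}{N_{\rm eff}}+\kappa H\epsilon_\Pi+\gamma H\epsilon_\Psi\Big).\tag{9}$$

**Selection.** If $|\mathcal C|=1$, then $\hat\pi$ is the only candidate. Otherwise, condition on $\mathcal C$, which is independent of $\mathcal D_2$. Since $|\mathcal D_2|\ge N^T/3$, Lemma A.4 gives, with probability at least $1-\delta/3$,
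$$D(\hat\pi)\le42\min_{\pi\in\mathcal C}D(\pi)+3072\log(3|\mathcal C|/\delta)/N^T.$$
Bound the minimum by (9), and also by (7) at level $\delta/3$ if $\psi_0\in\Psi$. Lemma A.1 finishes the proof. ∎

*Proof of Corollary 4.7.* A candidate depends on $w$ only through which of the $HN^S$ equations $\langle w,\chi(s_t,a_t,g_t)\rangle=f(s_t)$ it satisfies. The solution set of the satisfied equations is cut out by at most $k$ of them. An equation is satisfied by $w$ exactly when it holds on that entire set. So there are at most $(HN^S+1)^k$ patterns. ∎

## B Proof of Theorem 4.8

For the upper bound, integrate the tails in Theorem 4.5 and Proposition 4.4, and run whichever learner has the smaller bound.

For the lower bound, it suffices to prove $\mathfrak R\gtrsim H\min\{1,x/\alpha\}$ for each of the five values
$$x=\frac{\log K}{N_{\rm eff}},\quad\kappa H\epsilon_\Pi,\quad\frac{\log\min\{K,M\}}{N^T},\quad\min\Big\{\gamma H\epsilon_\Psi,\frac{\log K}{N^T}\Big\},\quad\epsilon H.$$

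**Common structure.** Put $m=\lfloor H/2\rfloor-2\ge H/5$ and $R=H-m-2\ge H/2$. There are two absorbing chains of states, *win* and *lose*. In both domains, *win* pays 1 at each of the last $R$ steps, and all other rewards are zero. Every trajectory is in a chain by step $m+3$. Let $f(s)$ be $R$ minus the reward collected before $s$. The optimal value will always be $R$, so Assumptions 4.1(2) and 4.1(3) hold. Wherever we do not specify $\beta$, it plays a fixed action and the choice of action has no effect.

Except in B.3, the target is deterministic and the initial states form blocks $0,1,\dots,B$. Each block $i\ge1$ has probability $\theta\le1/B$. At step 1, one action is *go* and all others lead to *lose*. The policy $\beta$ randomizes between *go* and one fixed other action. From block 0, *go* leads to *win* in both domains.

In B.1 and B.2 there are two actions, and a hidden vector $j$ is uniform on $\{1,2\}^B$. From block $i$, a policy wins in the target only by playing $j_i$ at a *test state*, and nothing it observes beforehand depends on $j$. Any dataset that contains no test state of block $i$ has a likelihood independent of $j_i$. In B.2, source visits to test states are uninformative too. If the data contain no informative visit, any learner answers incorrectly with posterior probability at least $1/2$. Consequently, if for each block this happens with probability at least $1/2$, then
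$$\text{the Bayes suboptimality is at least }RB\theta/4.\tag{10}$$

### B.1 Policy Complexity and Policy Approximation

Let $k\in\{1,m\}$. Block $i$ has equally likely initial states $(i,u)$ for $u\in[k]$, and test states ${\rm test}(i,t)$ at steps $t=2,\dots,k+1$.

In the target, *go* from $(i,u)$ leads through waiting states private to $(i,u)$ at steps $2,\dots,u$, and then to ${\rm test}(i,u+1)$. There $j_i$ leads to *win* and the other action to *lose*. The policy $\beta$ plays *go* with probability $\alpha$ and always answers correctly.

In the source, *go* leads directly to *win* with probability $1-1/\gamma$. Otherwise the target transitions apply, with two changes:

- For $u\ge2$, the last waiting state leads to *win*.
- For $t\le k$, the correct action at ${\rm test}(i,t)$ leads to ${\rm test}(i,t+1)$.

Thus the source gathers all $k$ tests of a block into the trajectories with $u=1$.

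If $\gamma=1$, each waiting state and each test state has probability $\alpha\theta/k$ in both domains. The chain *lose* has probability $1-\alpha$ in both, so $d^S=d^T$. For general $\gamma$, the source law dominates $1/\gamma$ times the source law for $\gamma=1$, so overlap holds. Under $\beta$, every trajectory that plays *go* wins in both domains. The identity is therefore an exact relabeling, and we take $\Psi=\{{\rm id}\}$.

The data contain a test state of block $i$ with probability at most $\alpha\theta(N^T+N^S/(\gamma k))$.

**First value.** Take $k=m$ and $B=\lfloor\log_2K\rfloor$. Let $\Pi$ consist of the $2^B$ true conditionals $P^T_\beta(a|s,g)$, one for each $j$. Choose
$$\theta=\min\Big\{\frac1B,\ \frac1{2\alpha(N^T+N^S/(\gamma m))}\Big\}$$
and apply (10).

**Second value.** Take $k=1$, and let $\Pi$ contain only the true conditional for $j=(1,\dots,1)$. It errs only at test states, so
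$$\ell^T\le\frac{2\alpha B\theta}H,\qquad\ell^S\le\frac{2\alpha B\theta}{\gamma H},\qquad\ell\le\frac{2\alpha B\theta}{\kappa H}.$$
Set $B\theta=\min\{1,\kappa H\epsilon_\Pi/(2\alpha)\}$, with $B$ so large that $\alpha\theta N\le1/2$, and apply (10).

### B.2 Relabeling Complexity and Relabeling Approximation

Each block $i\ge1$ now has one initial state and one test state, at step 2. The policy $\beta$ plays *go* with probability $2\alpha$ and answers uniformly. In the target, *go* leads to the test, where only $j_i$ wins. Hence $v(s_1)\ge\alpha$.

In the source, *go* leads to the test with probability $\min\{1,2/\gamma\}$. Otherwise, and also after either answer, a fair coin chooses between *win* and *lose*. Overlap holds at the test states, and each chain state is at least as likely in the source as in the target. The source law does not depend on $j$, so (10) applies whenever $4\alpha\theta N^T\le1$. Let $\Pi$ consist of the $2^B$ true conditionals.

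**Third value.** Let $\psi_j$ output $R\,\mathbf 1\{a=j_i\}$ at the test state of block $i$, and leave all other returns unchanged. It is exact for instance $j$. For $M\ge2$, take $\Psi=\{\psi_j\}_j$, $B=\lfloor\log_2\min\{K,M\}\rfloor$ and $\theta=\min\{1/B,1/(4\alpha N^T)\}$. For $M=1$ there is nothing to prove.

**Fourth value.** Take $\Psi=\{{\rm id}\}$. The identity errs only at test states, where $q_{\rm id}=1/2$ and $q\in\{0,1\}$. These states have total source occupancy at most $4\alpha B\theta/(\gamma H)$, so $\operatorname{err}({\rm id})\le2\alpha B\theta/(\gamma H)$. Take $B=\lfloor\log_2K\rfloor$ and
$$B\theta=\min\Big\{1,\ \frac B{4\alpha N^T},\ \frac{\gamma H\epsilon_\Psi}{2\alpha}\Big\}.$$

### B.3 Transition Noise

Let $\epsilon>0$, let the two domains coincide, and take $\Psi=\{{\rm id}\}$. There are $2N$ equally likely initial states and $n=\max\{2,\lceil4\alpha/(\epsilon m)\rceil\}$ actions. Each initial state has one bad action, chosen uniformly and independently. The other actions lead to *win*, and $\beta$ plays each of them with probability $\alpha/n$.

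The bad action enters a corridor of length $m$ that ends in *lose*. Each corridor step jumps to *win* with probability $\epsilon'$. We choose $\epsilon'$ so that the total probability of jumping is
$$\eta=\frac\alpha{n-\alpha(n-1)}\le\frac{2\alpha}n\le\frac12\min\{1,\epsilon m\}\le1-(1-\epsilon)^m.$$
The last inequality shows that $\epsilon'\le\epsilon$.

At an initial state, every action has $\beta(a|s)q(s,a)=\alpha/n$. So $v(s_1)=\alpha$, and $\pi^\circ$ is uniform there regardless of the bad action. A single model therefore has $\ell=0$ in all instances. A fresh initial state is absent from the data with probability at least $1/2$, and the learner then picks its bad action with probability $1/n$. The Bayes suboptimality is at least $R(1-\eta)/(2n)\gtrsim H\min\{1,\epsilon H/\alpha\}$. ∎

This last construction uses the fact that Assumption 4.3 constrains the model only at the return $f(s)$. We do not claim that the noise term is optimal when $\Pi$ is accurate at all returns.

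## C Proof of Theorem 4.9

The constructions for the last four values of $x$ remain valid when states are replaced by histories. In each of them, for $\gamma\ge2$, every target trajectory is at least $1/\gamma$ times as likely in the source. It remains to treat the first value.

We hide the answer in a small bias of the behavior policy. A target trajectory that displays the bias reveals the answer. The source adds decoy trajectories, whose labels are correct at each step but jointly conceal the bias.

### C.1 An Auxiliary Distribution

Let $\Delta=\min\{1/8,\sqrt{2\log m/m}\}$. For $j,z,a\in\{1,2,3\}$, define the distributions
$$p_j(a)=\tfrac{1-\Delta}3+\Delta\mathbf 1\{a=j\},\qquad\omega_j(z)=\tfrac{1-4\Delta}3+4\Delta\mathbf 1\{z=j\},\qquad\tilde p_z(a)=\tfrac14+\tfrac14\mathbf 1\{a=z\}.$$
Then $\sum_z\omega_j(z)\tilde p_z=p_j$. Let $P_j=p_j^{\otimes m}$ and $\bar P=\frac13\sum_jP_j$. We use the same symbols for probabilities of prefixes $w$. The conditional probability $\bar p(a|w)$ of the next symbol under $\bar P$ is an average of the $p_j(a)$, so it lies in $[1/4,1/2]$.

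Define a law on $\{0,1,2,3\}$ by $\lambda_j(0)=\frac14$ and $\lambda_j(z)=\frac34\omega_j(z)$ for $z\ge1$. Since $\bar P\ge P_j/3$, there is a probability law $F_j$ on pairs (word, $Z$) such that
$$\tfrac1{12}\,P_j\otimes\delta_0+\tfrac{11}{12}\,F_j=\bar P\otimes\lambda_j.\tag{11}$$
Define label probabilities, which do not depend on $j$, by
$$b_0(w,a)=1,\qquad b_z(w,a)=\frac13\Big(\frac{2\tilde p_z(a)}{\bar p(a|w)}-1\Big)\in[0,1].$$
They satisfy $\sum_{z=0}^3\lambda_j(z)b_z(w,a)=p_j(a)/(2\bar p(a|w))$. With (11), this gives
$$\tfrac{11}{12}\,\mathbb E_{F_j}\big[\mathbf 1\{\text{the word begins with }wa\}\,b_Z(w,a)\big]=\Big(\tfrac12\bar P(w)-\tfrac1{12}P_j(w)\Big)\,p_j(a).\tag{12}$$
The factor in parentheses is positive and does not depend on $a$.

### C.2 The Instances

Use the common structure of Appendix B, with three actions and $B=\lfloor\log_3K\rfloor$. Call *win* chain 0. Add chains $z=1,2,3$, which pay $z/4$ at each of the last $R$ steps in both domains.

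The initial state is $(i,x)$, where $i$ is the block and $x$ is independent and uniform on $[(N+1)^2]$. Draw $j$ uniformly from $\{1,2,3\}^B$. Independently, declare each $(i,x)$ with $i\ge1$ *genuine* with probability $1/12$, and a *decoy* otherwise. This status is part of the instance and is not displayed in the state. The policy $\beta$ plays *go* with probability $\alpha$.

A *walk* occupies steps $2,\dots,m+1$ and shows a constant observation. A walk state is thus described by $(i,x)$ and the word $w$ of walk actions so far.

- **After *go*.** In the target, a genuine state enters the walk and a decoy enters *win*. In the source, either kind enters the walk with probability $1/\gamma$, and *win* otherwise.
- **Genuine walks, in both domains.** The policy $\beta$ draws actions independently from $p_{j_i}$. If the most frequent action is $j_i$, with ties broken by a fixed rule, the walk ends in *win*. Otherwise it ends in a test state at step $m+2$. There $\beta$ plays $j_i$, which leads to *win*, while the other actions lead to *lose*.
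- **Decoy walks, in the source.** The policy $\beta$ draws the word from its marginal under $F_{j_i}$. The last transition draws $Z$ from its conditional law given the word, and enters chain $Z$.
- **Decoy walks, in the target.** These states are unreachable, but the kernel must be defined on them. Action $a$ at word $w$ leads deterministically to a new state. There *go* leads to *win* and the other actions lead to *lose*. The policy $\beta$ plays *go* with probability $\mathbb E_{F_{j_i}}[b_Z(w,a)\mid wa]$.

We now verify the assumptions. The target is deterministic, and $v(s_1)=\alpha$. Each target trajectory is at least $\min\{1/\gamma,1-1/\gamma\}=1/\gamma$ times as likely in the source, so overlap holds for histories.

Let $\Psi$ contain one map. At initial states it outputs $R$ for *go* and $0$ otherwise. At walk states it reads $Z$ from the source return, taking $Z=0$ when that return is $R$. It then outputs $R$ with probability $b_Z(w,a)$, and $0$ otherwise. Elsewhere it is the identity. This map reproduces the target return law at every pair visited in the source. On genuine walks this holds because $b_0=1$, and on decoy walks by the last item above.

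At genuine walk states $q=1$, so $\pi^\circ=p_{j_i}$. At decoy walk states, (12) also gives $\pi^\circ=p_{j_i}$. Hence the policy that plays *go*, follows $p_{j_i}$ on walks, answers $j_i$ at tests and follows $\beta$ on chains has $\ell=0$, whatever the statuses. Let $\Pi$ consist of these $3^B\le K$ policies.

### C.3 Indistinguishability

Evaluate the learner at a fresh initial state. With probability at least $1/2$, its index $x$ and the $N$ indices in the data are all distinct. Condition on such indices and average over the statuses. Given $j$, the trajectories are then independent of one another and of the status of the fresh state.

Fix a block $i\ge1$ and all coordinates of $j$ except $j_i$. Let $\mathbb P_k$ be the law of the data when $j_i=k$.

A target trajectory depends on $j_i$ only if it enters a walk of block $i$, which has probability $\alpha\theta/12$. Its laws under two values of $j_i$ are therefore at squared Hellinger distance at most $\alpha\theta/6$.

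A source trajectory enters such a walk with probability $\alpha\theta/\gamma$, and otherwise does not depend on $j_i$. Let $A_k$ be the law of its continuation given entry. By Hoeffding's inequality, a genuine walk ends in a test with probability $\zeta\le2e^{-m\Delta^2/2}$. By (11), $A_k$ is obtained from $\bar P\otimes\lambda_k$ by moving mass $\zeta/12$, so $\mathsf h^2(A_k,\bar P\otimes\lambda_k)\le\zeta/6$. Since $\omega_k\ge1/6$, we also have $\mathsf h^2(\lambda_k,\lambda_{k'})\le36\Delta^2$. Therefore
$$\mathsf h^2(A_k,A_{k'})\le\min\big\{2,\ 2e^{-m\Delta^2/2}+108\Delta^2\big\}\le\frac{256\log m}m.$$
For the last step, use the second entry of the minimum if $\Delta^2=2\log m/m$, and the first otherwise.

Choose
$$\theta=\min\Big\{\frac1B,\ \frac1{36\alpha\big(N^T+256N^S\log m/(\gamma m)\big)}\Big\}.$$
Subadditivity over independent trajectories gives $\mathsf h^2(\mathbb P_k,\mathbb P_{k'})\le1/36$. Hence the total variation distance between these laws is at most $1/6$.

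Now start any policy at a genuine state of block $i$ in the target. Its first action, its word and its answer if tested can be sampled without reference to $j_i$. It wins only if $j_i$ equals the most frequent action of the word or equals the answer. Its failure probabilities $e_1,e_2,e_3$ under the three values of $j_i$ thus sum to at least 1. For the learner's output,
$$\frac13\sum_k\mathbb E_{\mathbb P_k}e_k\ge\frac13\Big(1-\frac26\Big)=\frac29.$$
Summing over blocks, the Bayes suboptimality is at least
$$R\cdot\frac12\cdot B\theta\cdot\frac1{12}\cdot\frac29\ \gtrsim\ H\min\Big\{1,\ \frac{\log K}{\alpha\big(N^T+N^S\log H/(\gamma H)\big)}\Big\}.\qquad∎$$
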